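\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,esint,enumitem,parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\diver}{\nabla\!\cdot}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ini}{\mathrm{in}}
\newcommand{\nI}{\mathrm I}
\newcommand{\nII}{\mathrm{II}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator*{\osc}{osc}

\title{Convergence rates for multihead drifting flows:\\ rough targets far from the reference law}
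\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multihead drifting moves a model distribution along a difference of smoothed scores, averaged over all heat scales $s\in[0,S]$. St\'ephanovitch and Aamari proved that this flow converges exponentially on the torus when the log-density of the target is small in $C^{2,1}$. We show that neither derivatives nor closeness to the uniform law are needed. It is enough that the log-density be bounded and have small oscillation at distance $\sqrt S$. The flow then converges in Wasserstein distance at rate $c/(1+S)$, where $c$ depends only on the dimension and on the bound for the log-density. This covers every continuous positive target once $S$ is small enough, and a full $L^\infty$ ball of targets for all $S$ at once. The relative entropy tends to zero, and does so exponentially under any positive fractional regularity.
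\end{abstract}

\section{Introduction}

Drifting models~\cite{deng} train a one-step generator by repeatedly moving its samples along a kernel attraction-repulsion field. St\'ephanovitch and Aamari~\cite{SA} studied the population limit of this procedure. They showed that a single Gaussian bandwidth gives at best a logarithmic rate over a H\"older ball of targets, for every H\"older exponent and every radius. They then introduced the multihead flow, which averages over a continuum of bandwidths, and proved that it converges exponentially.

Their positive result requires the log-density of the target to be small together with three derivatives. This excludes targets far from the uniform law. It also allows a feature of frequency $n$ only if its amplitude is $O(n^{-3})$, although fine features are the reason for using several bandwidths. Convergence for non-perturbative and rough targets is left open in~\cite[Section~5.1]{SA}. We address the following question.
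\begin{quote}
\emph{Does the multihead flow converge exponentially for targets with large variations and arbitrarily fine structure?}
\end{quote}

\begin{theorem}[Informal]
On the torus, the multihead flow converges exponentially whenever the log-density of the target is bounded and varies little across the largest bandwidth. The rate does not depend on the structure of the target at smaller scales.
\end{theorem}

\subsection{The multihead flow and notation}

Let $\T^d=(\R/2\pi\mathbb Z)^d$ carry normalized Lebesgue measure, and let $P_s=e^{s\Delta}$. The target $\rho^\star=e^a$ and the initial law $\rho^\ini=e^{a^\ini}$ are probability densities with bounded logarithms. For $S>0$, the multihead flow of~\cite{SA} is
\begin{equation}\label{eq:flow}
\partial_t\rho=\diver(\rho\nabla\Phi),\qquad
\Phi=\frac1S\int_0^S\psi_s\dd s,\qquad
\psi_s=\log\frac{P_s\rho}{P_s\rho^\star},\qquad \rho(0)=\rho^\ini .
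\end{equation}
The results of~\cite{SA} concern $\rho^\ini=1$. A \emph{weak solution} is a narrowly continuous curve of probability densities that satisfies~\eqref{eq:flow} in distributions. By Lemma~\ref{lem:flux} below, the flux $S^{-1}\int_0^S\rho\nabla\psi_s\dd s$ is integrable for every probability density $\rho$.

We write $\rho(t)$ for the law at time $t$, and $\rho_s=P_s\rho$ for smoothing. The quadratic Wasserstein distance is $W_2$, and $\KL$ is the relative entropy. The norm $\|\cdot\|_p$ is taken on the torus, and $\fint$ denotes an average, over the torus if no set is given. The $L^1$ modulus of continuity of $a$ is
\[
\omega_a(r):=\sup_{|y|\le r}\|a(\cdot+y)-a\|_1 .
\]
It tends to zero with $r$ for every integrable $a$.

\subsection{Contributions and paper organization}

\subsubsection{Main results}

\paragraph{A condition without derivatives.}
Theorem~\ref{thm:main} replaces the hypothesis $\|a\|_{C^{2,1}}\le\varepsilon(d,S)$ of~\cite[Theorem~2]{SA} by
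\begin{equation}\label{eq:class}
|a|\le M,\qquad |a(x)-a(y)|\le\varepsilon\quad\text{whenever }d_{\T^d}(x,y)\le\sqrt S .
\end{equation}
Here $M$ is arbitrary, $\varepsilon$ depends only on $d$ and $M$, and $a$ need only be measurable. The conclusion is
\[
W_2(\rho(t),\rho^\star)\le Ce^{-ct/(1+S)},
\]
with $c,C$ depending only on $d$ and $M$.

\paragraph{Entropy convergence at every regularity.}
Under~\eqref{eq:class}, the relative entropy decays exponentially for H\"older targets of any exponent and any norm, and for targets of bounded variation. The separation between one bandwidth and many bandwidths therefore holds for all the exponents covered by the lower bounds of~\cite{SA}.

\paragraph{Global existence for large data.}
Theorem~\ref{thm:gwp} gives a unique global solution for all Lipschitz $a$ and $a^\ini$ and all $S$, without any smallness.

\subsubsection{Related work}

The closest work is~\cite{SA}. From it we take the flow, its linearization at the uniform law, and the idea of integrating the heat equation in the scale variable to produce damping. The proof there controls the score in $C^{0,1}$, a norm that is infinite for rough targets. Balasubramanian~\cite{Bal} bounds residual velocities for drifting with finitely many particles. Agazzi, Bruno, Pasqualotto and Rigollet~\cite{ABPR} prove that a related one-bandwidth transport equation approaches the heat equation as the bandwidth vanishes.

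At fine scales, \eqref{eq:flow} resembles the Wasserstein gradient flow of the Coulomb discrepancy. Exponential convergence of that flow was proved by Boufad\`ene and Vialard~\cite{BV} for positive H\"older densities. Chizat, Colombo, Colombo and Fern\'andez-Real~\cite{CCCF} extended it to densities bounded above and below. Like the latter, we first prove convergence in $\dot H^{-1}$ and then upgrade it. Both works use an energy identity and a maximum principle, and neither tool is known for~\eqref{eq:flow}.

Several of our tools are adapted from other fields. The stopping radius in Section~\ref{sec:fine} is modelled on the minimal radius of homogenization theory~\cite{GNO}. The Campanato iteration stopped at a microscopic scale follows Avellaneda and Lin~\cite{AL}, in a norm similar to that of Koch and Tataru~\cite{KT}. Global existence combines the Li-Yau-Hamilton Hessian bound~\cite{Ham} with a logarithmic Gronwall argument of Beale-Kato-Majda type~\cite{BKM}.

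\paragraph{Organization.}
Section~\ref{sec:results} explains the mechanism and states the theorems. Section~\ref{sec:conclusion} lists what remains open. Appendix~\ref{app:gwp} proves well-posedness, and Appendix~\ref{app:main} proves convergence.

\section{Small local oscillation gives exponential convergence}\label{sec:results}

\subsection{Intuition: two regimes separated by the largest bandwidth}

This subsection is heuristic. At the uniform law, the linearization of~\eqref{eq:flow} damps frequency $n$ at rate $(1-e^{-S|n|^2})/S$; see~\cite[Section~3.2]{SA}. Above the length $\sqrt S$, the flow therefore acts as a diffusion. A diffusion in divergence form tolerates any bounded positive coefficient, so large variations of the target should be harmless there.

Below $\sqrt S$, all frequencies are damped at rate about $1/S$, and nothing is regularized. Suppose the particles are still at distance $m$ from their final positions. At lengths smaller than $m$ the density does not yet match a rough target, so the equation is never linear at all scales. However, the velocity produced by bandwidths below $r$ is about $r$ times the local oscillation of the density. If that oscillation is small in a mean-square sense, the nonlinear scales contribute only a small fraction of the total velocity. Our main task is to prove this mean-square bound along the flow.

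\subsection{Global existence and exponential convergence on the torus}

\begin{theorem}[Global well-posedness]\label{thm:gwp}
Let $S>0$, and let $a$ and $a^\ini$ be Lipschitz. Then~\eqref{eq:flow} has a unique global solution with $\log\rho\in L^\infty_{\rm loc}([0,\infty);W^{1,\infty}(\T^d))$.
\end{theorem}

\begin{theorem}[Exponential convergence for rough targets]\label{thm:main}
Fix $d\ge1$ and $M>0$. There are constants $\varepsilon,c,C>0$, depending only on $d$ and $M$, with the following property. Let $S>0$, put $\lambda=c/(1+S)$, and let $a$ and $a^\ini$ be measurable and satisfy~\eqref{eq:class}. Then~\eqref{eq:flow} has a global weak solution for which the following hold at all $t\ge0$. For Lipschitz data it is the solution of Theorem~\ref{thm:gwp}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $W_2(\rho(t),\rho^\star)\le Ce^{-\lambda t}\|\rho^\ini-\rho^\star\|_2$.
\item $\KL(\rho(t)\mid\rho^\star)\le C_S\bigl(e^{-\lambda t}+\omega_a(e^{-\lambda t})^{1/3}\bigr)$, where $C_S$ depends only on $d,M,S$.
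\item If $a\in C^{0,\beta}$ with $0<\beta\le1$, then $\log(\rho(t)/\rho^\star)\le C'e^{-\beta\lambda t}$ almost everywhere. Here $C'$ depends only on $d,M,S,\beta$ and $\|a\|_{C^{0,\beta}}$.
\item If $a,a^\ini\in C^{2,1}$ and $\sqrt S\max\{\Lip(a),\Lip(a^\ini)\}\le\varepsilon$, then
\[
\Bigl\|\nabla\log\frac{\rho(t)}{\rho^\star}\Bigr\|_{C^{0,1}}\le C''e^{-\lambda t},
\]
where $C''$ depends only on $d,M,S$ and the $C^{2,1}$ norms of $a$ and $a^\ini$.
\end{enumerate}
\end{theorem}

The proofs are given in Appendices~\ref{app:gwp} and~\ref{app:main}. By (ii), the entropy always tends to zero, and it decays exponentially if $\omega_a(r)=O(r^\beta)$ for some $\beta>0$. Since $a^\ini=0$ satisfies~\eqref{eq:class}, and continuous functions on $\T^d$ are uniformly continuous, we obtain the following.

\begin{corollary}
Let $\rho^\ini=1$. The conclusions of Theorem~\ref{thm:main} hold
\begin{enumerate}[label=\textup{(\alph*)}]
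\item for every continuous positive target and all $S\le S_0(a)$, with a rate depending only on $d$ and $\|a\|_\infty$;
\item for every $S>0$ and every measurable target with $\|a\|_\infty\le\varepsilon_d$, where $\varepsilon_d>0$ depends only on $d$.
\end{enumerate}
\end{corollary}

The two cases can be combined. One may add to any continuous potential a small multiple of $\operatorname{sign}\sin(nx_1)$ and normalize. Neither the admissible $S$ nor the constants in (i) then depend on $n$.

\begin{remark}[Comparison with the local theorem]
For fixed $S$, a potential that is small in $C^{2,1}$ satisfies the hypotheses of \textup{(ii)} and \textup{(iv)}. This recovers both exponential decay statements of~\cite[Theorem~2]{SA}, with different prefactors. The rate obtained there is the minimum of the heat kernel at time $S$ divided by $2S$, which is exponentially small in $1/S$ as $S\to0$. The rate $c/(1+S)$ is comparable to the linearized spectral gap $(1-e^{-S})/S$ for all $S>0$.
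\end{remark}

\section{Conclusion and future directions}\label{sec:conclusion}

Among targets with bounded log-density, a single condition at the largest bandwidth guarantees exponential convergence of the multihead flow. Three questions remain. First, we do not decide whether the oscillation condition in~\eqref{eq:class} can be dropped at fixed $S$. Second, for data that are not Lipschitz, our solution is a limit of regular solutions, and we do not prove uniqueness. Third, our argument uses that the reference measure is doubling, so it does not extend the Ornstein-Uhlenbeck result~\cite[Theorem~3]{SA}.

\appendix

\section{Well-posedness of the multihead flow}\label{app:gwp}

\paragraph{Reduction to $S=1$.}
The substitution $(x,t,s)=(\sqrt S\,x',St',Ss')$ turns~\eqref{eq:flow} into the same equation with $S=1$, on a torus of side $L=2\pi/\sqrt S$. Both appendices use these variables. Functions are lifted periodically to $\R^d$, $p_s$ is the Euclidean heat kernel, and $\nu:=\rho^\star$.

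The heat equation gives $\partial_s\log\rho_s=\Delta\log\rho_s+|\nabla\log\rho_s|^2$. Hence, if $\log\rho$ is Lipschitz,
\begin{equation}\label{eq:cancel}
\Delta\int_0^\sigma\log\rho_s\dd s=\log\rho_\sigma-\log\rho-G^\sigma[\rho],
\qquad G^\sigma[\rho]:=\int_0^\sigma|\nabla\log\rho_s|^2\dd s .
\end{equation}
The integrals converge at $s=0$ by~\eqref{eq:hess} below.

\begin{lemma}[Flux at one scale]\label{lem:flux}
Let $\rho$ be any periodic probability density, and let $D$ be a cube of diameter $\sqrt s$. Then
\[
\int_D\rho|\nabla\log\rho_s|\le C_ds^{-1/2}\int_D\rho_{2s},
\qquad
\fint\rho|\nabla\log\rho_s|\le C_ds^{-1/2}.
\]
\end{lemma}

\begin{proof}
For $y,y'\in D$ and $z\in\R^d$ we have $p_s(y-y')\ge c_d/|D|$ and $|\nabla p_s(y-z)|\le C_ds^{-1/2}p_{2s}(y'-z)$. Thus $\rho_s\ge c_d\fint_D\rho$ and $|\nabla\rho_s|\le C_ds^{-1/2}\fint_D\rho_{2s}$ on $D$. This gives the first bound. Averaging it over translates of $D$ gives the second.
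\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gwp}]
\textbf{Step 1: bounds at one scale.}
Let $g$ be periodic with $\Lambda:=\|\nabla g\|_\infty<\infty$, and put $g^{(s)}=\log P_se^g$. Let $Y$ have density proportional to $p_s(x-y)e^{g(y)}$. Differentiating either factor of the convolution gives
\[
\nabla g^{(s)}(x)=\E\nabla g(Y)=\frac{\E(Y-x)}{2s},\qquad
\nabla^2g^{(s)}(x)=\frac{\Cov(\nabla g(Y),Y)}{2s}=\frac{\Cov(Y,Y)}{4s^2}-\frac I{2s}.
\]
Integration by parts gives $\E|Y-x|^2=2ds+2s\,\E[(Y-x)\cdot\nabla g(Y)]$, so $\E|Y-x|\le\sqrt{2ds}+2s\Lambda$. Therefore
\begin{equation}\label{eq:hess}
|\nabla g^{(s)}|\le\Lambda,\qquad |\nabla^2g^{(s)}|\le C_d\Lambda(s^{-1/2}+\Lambda),\qquad \nabla^2g^{(s)}\ge-\frac I{2s}.
\end{equation}
The derivatives of $g^{(s)}$ and $\nabla g^{(s)}$ with respect to $g$, in a direction $\phi$, are $\E\phi(Y)$ and $\Cov(\phi(Y),Y)/2s$. They are bounded by $\|\phi\|_\infty$ and $C_d(s^{-1/2}+\Lambda)\|\phi\|_\infty$.

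\textbf{Step 2: local existence and uniqueness.}
Let $v[g]=-\int_0^1\nabla(g^{(s)}-a^{(s)})\dd s$. By~\eqref{eq:cancel}, $\rho=e^g$ solves~\eqref{eq:flow} exactly when
\begin{equation}\label{eq:g}
\partial_tg+v[g]\cdot\nabla g=N[g],\qquad
N[g]:=-\diver v[g]=\bigl(g^{(1)}-g-G^1[e^g]\bigr)-\bigl(a^{(1)}-a-G^1[\nu]\bigr).
\end{equation}
By Step~1, on each ball of $W^{1,\infty}$ the maps $v$ and $N$ are bounded in $W^{1,\infty}$ and Lipschitz for the supremum norm.

The continuous periodic functions $g$ on $[0,\tau]\times\R^d$ with $\|g(t)\|_{W^{1,\infty}}\le\|a^\ini\|_{W^{1,\infty}}+1$ form a complete space for the supremum norm. Map $g$ to the solution $\tilde g$ of $\partial_t\tilde g+v[g]\cdot\nabla\tilde g=N[g]$, $\tilde g(0)=a^\ini$. By the method of characteristics, this map preserves the space when $\tau$ is small. The difference of two images solves a transport equation whose source is bounded by a constant times the distance between the inputs. So the map is a contraction for small $\tau$. This gives a unique solution, which continues as long as its $W^{1,\infty}$ norm stays bounded.

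\textbf{Step 3: no blow-up.}
Put $\Theta=1+\|g\|_\infty+\log(1+\Lambda)$ and $k(s)=\min\{1/(2s),\,C_d\Lambda(s^{-1/2}+\Lambda)\}$. Splitting at $s=(1+\Lambda)^{-2}$ shows that $\int_0^1k\dd s\le C\Theta$. By~\eqref{eq:hess}, the matrix $\nabla^2g^{(s)}+k(s)I$ is nonnegative, so its norm is at most its trace. Also $\int_0^1\Delta g^{(s)}\dd s\le2\|g\|_\infty$ by~\eqref{eq:cancel}. Hence
\[
\sup_x\int_0^1|\nabla^2g^{(s)}(x)|\dd s\le C\Theta .
\]
With constants depending on $a$, it follows that $\|\nabla v\|_\infty+\|N\|_\infty\le C\Theta$ and $\|\nabla N\|_\infty\le C(1+\Lambda)\Theta$. Along characteristics, in integrated form, $\frac{\mathrm d}{\mathrm dt}\|g\|_\infty\le\|N\|_\infty$ and $\Lambda'\le\|\nabla v\|_\infty\Lambda+\|\nabla N\|_\infty$. Thus $\Theta'\le C\Theta$, and the solution is global.
\end{proof}

\section{Proof of the exponential convergence theorem}\label{app:main}

\subsection{Proof strategy}

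Until the last step of the proof, $a$ and $a^\ini$ are Lipschitz and $\rho$ is given by Theorem~\ref{thm:gwp}. Then $\rho$ is positive and locally Lipschitz in $(t,x)$, and $\nabla\Phi$ is Lipschitz in $x$. This justifies the computations. The Lipschitz constants do not enter the estimates for (i)--(iii).
\begin{enumerate}[label=\textup{(\arabic*)}]
\item \textbf{Fine scales.} We define a radius above which the equation is close to linear. A local energy inequality, iterated over scales and past times, shows that $\rho$ is nearly constant in mean square at that radius. The true flux is then close to a linear flux.
\item \textbf{Coarse scales.} We deduce that $\rho_1/\nu_1$ solves a small perturbation of a uniformly parabolic equation. H\"older estimates for that equation close a bootstrap, and its energy estimate gives exponential decay.
\item \textbf{Completion.} We upgrade the convergence using~\eqref{eq:cancel}, and pass to measurable data.
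\end{enumerate}

\subsection{Framework}

\paragraph{Parameters.}
A time $T\ge1$, depending only on $d$, is fixed in Lemma~\ref{lem:flat}. We then take $\theta>0$ small in terms of $d,M$ and put
\[
\gamma=\theta^{d+2},\qquad \eta=\gamma^{d+2},\qquad \mu=\theta^{-d-1}\eta,
\qquad\text{so that}\qquad \eta\le\mu\le\theta,\quad\gamma\mu=\theta\eta .
\]
Finally, $\varepsilon\le\eta^4$ is small in terms of $d,M,\theta$. Before Section~\ref{sec:finish}, constants $c,C$ depend only on $d,M$, and $C_\theta$ may also depend on $\theta$. None depends on $L$ or $\varepsilon$.

We write $Q_R(x,t)=B_R(x)\times(t-R^2,t]$. The function $\varphi_R=R^{-d}\varphi(\cdot/R)$ is a standard mollifier supported in $B_R(0)$.

\paragraph{The target.}
Condition~\eqref{eq:class} gives $|\nu(x)-\nu(y)|\le C\varepsilon(1+|x-y|)$. Hence, for $0<s\le1$,
\begin{equation}\label{eq:nu}
e^{-M}\le\nu_s\le e^M,\qquad |\nu_s-\nu|+\sqrt s\,|\nabla\nu_s|+s|\nabla^2\nu_s|\le C\varepsilon .
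\end{equation}
The same holds for $\rho^\ini$. The function $G^\sigma[\nu]$ has no uniform pointwise bound, but it is exponentially integrable.

\begin{lemma}[Square function of the target]\label{lem:JN}
If $0<\sigma\le1$ and $B$ is a ball of radius at least $\sqrt\sigma$, then
\[
\fint_BG^\sigma[\nu]\le C\varepsilon,\qquad \fint_B\exp\bigl(G^\sigma[\nu]/\sqrt\varepsilon\bigr)\le C .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:nu}, $|\nabla\int_0^\sigma\log\nu_s\dd s|\le C\varepsilon\sqrt\sigma$. Averaging~\eqref{eq:cancel} over $B$ and using the divergence theorem gives the first bound. On a ball of radius $r<\sqrt\sigma$, this bound applies to $G^{r^2}[\nu]$, while $|\nabla(G^\sigma[\nu]-G^{r^2}[\nu])|\le C\varepsilon/r$ by~\eqref{eq:nu}. Thus $\|G^\sigma[\nu]\|_{\rm BMO}\le C\varepsilon$. The John-Nirenberg inequality~\cite{JN}, $\fint_B\exp(c_d|G-\fint_BG|/\|G\|_{\rm BMO})\le C_d$, gives the second bound.
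\end{proof}

\paragraph{The true and linear fluxes.}
Let $\cB=\int_0^1P_s\dd s$, so that $\Delta\cB=P_1-I$. Put $b=\nabla\cB\nu$, which satisfies $|b|\le C\varepsilon$. Define
\[
U=\frac{\rho_1}{\nu_1},\qquad J=-\rho\nabla\Phi,\qquad W=\nabla\cB\rho-Ub,\qquad \cR=J+W,\qquad Z=|J|+|W|+|\nabla U| .
\]
Here $-W$ is the linear approximation of the flux $J$, and $\cR$ is the remainder. For $t\le0$ we set $\rho(t)=\rho^\ini$ and $J=\cR=0$, and keep the formulas for $U,W,Z$. Then $\partial_t\rho=-\diver J$ at all times. For $t\le0$ we have $e^{-2M}\le U\le e^{2M}$ and $Z\le C\varepsilon$.

The bootstrap hypothesis, for some finite $t_*>0$, is
\begin{equation}\label{eq:H}\tag{H}
\tfrac12e^{-2M}\le U(x,t)\le2e^{2M},\qquad \|Z\|_{L^2(Q_1(x,t))}\le\eta^2
\qquad\text{for all }x\in\R^d,\ t\le t_* .
\end{equation}
It holds for small $t_*$ by continuity. We assume it until Proposition~\ref{prop:decay}.

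\subsection{Fine scales: linearization of the flux}\label{sec:fine}

Fix $x_0\in\R^d$ and $0<t_0\le t_*$. For $j\ge0$ put
\[
I_j^+=[t_0-(j+1)T,\,t_0-jT],\qquad I_j=I_j^+\cup I_{j+1}^+,\qquad
E_j=\bigl\|e^{-|\cdot-x_0|}Z\bigr\|_{L^2(\R^d\times I_j)} .
\]
By~\eqref{eq:H}, $E_j\le C\eta^2$. This subsection proves the following estimate.

\begin{proposition}[Remainder estimate]\label{prop:fine}
We have
\[
\|\cR\|_{L^2(Q_1(x_0,t_0))}\le C\theta\sum_{j\ge0}4^{-j}E_j .
\]
Moreover $\|\rho(t_0)\|_{L^2(B_1(x_0))}\le C$, and $\osc U+\sup|\nabla U|\le C\eta^2$ on $Q_1(x_0,t_0)$.
\end{proposition}

\subsubsection{A stopping radius}

Choose $\tau_j\in I_j$ with $\|e^{-|\cdot-x_0|}Z(\tau_j)\|_{L^2(\R^d)}\le E_j$. Let $u_j$ be the mean of $U(\tau_j)$ for the weight $e^{-2|\cdot-x_0|}$, and put $k_j=u_j\nu(x_0)$. Both constants lie between $c$ and $C$. On $I_j$ we write $f=\rho-u_j\nu$ and $f_s=P_sf$. Then
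\begin{equation}\label{eq:f}
f=f_1-\diver\nabla\cB f,\qquad f_1=(U-u_j)\nu_1,\qquad \nabla\cB f=W+(U-u_j)b .
\end{equation}
Define
\[
m_j(x)=e^{-|x-x_0|}\bigl(|U(x,\tau_j)-u_j|+|W(x,\tau_j)|+\|J(x,\cdot)\|_{L^2(I_j)}\bigr).
\]
The Poincar\'e inequality for the measure $e^{-2|x|}\dd x$ gives $\|m_j\|_{L^2(\R^d)}\le CE_j$.

We have $f(t)=f(\tau_j)-\diver\int_{\tau_j}^tJ$. By~\eqref{eq:f}, for each $t\in I_j$ we can therefore write
\begin{equation}\label{eq:rep}
f(t)=F^0-\diver F^1,\qquad |F^0|+|F^1|\le Ce^{|\cdot-x_0|}m_j .
\end{equation}
Consequently, for $t\in I_j$, the function $\mathfrak f_s:=\sum_{i=0}^2s^{i/2}|\nabla^if_s|$ satisfies
\begin{equation}\label{eq:LP}
\mathfrak f_s\le Cs^{-1/2}P_{3s}m_j\quad\text{on }B_6(x_0)\text{ for }s\le1,
\qquad \int_0^1\!\!\int_{B_2(x_0)}\mathfrak f_s^2\dd x\dd s\le CE_j^2 .
\end{equation}
The first bound follows from $s^{i/2}|\nabla^ip_s(z)|e^{|z|}\le Cp_{3s}(z)$ for $i\le3$. For the second, split $F^0,F^1$ into their parts inside and outside $B_3(x_0)$. The outer parts are controlled by the Gaussian decay of the kernel. For the inner parts use Plancherel's theorem and $\int_0^1s^i|\xi|^{2i}(1+|\xi|^2)e^{-2s|\xi|^2}\dd s\le C$.

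Define the stopping radius
\[
r_j(x)=\sup_{y\in\R^d,\,R>0}\min\Bigl\{R-|x-y|,\ \frac1\eta\fint_{B_R(y)}m_j\Bigr\}.
\]
It is nonnegative and $1$-Lipschitz. It is at most $\eta^{-1}$ times the uncentered maximal function of $m_j$, so the Hardy-Littlewood inequality gives
\begin{equation}\label{eq:r}
\|r_j\|_{L^2(\R^d)}\le CE_j/\eta .
\end{equation}
Also $r_j\le1$, because $\fint_{B_R(y)}m_j\le C\eta^2\le\eta$ for $R\ge1$.

We call $(x,R)$ \emph{$j$-good} if $x\in B_2(x_0)$, $0<R\le1$ and $R\ge r_j(x)$. Taking $y=x$ in the definition of $r_j$ shows that a good pair satisfies
\begin{equation}\label{eq:good}
\fint_{B_{R'}(x)}m_j\le\eta R\qquad\text{for all }R'\ge R .
\end{equation}

\begin{lemma}[Estimates on good balls]\label{lem:good}
Let $(x,R)$ be $j$-good and $\gamma/4\le h\le1$. Put $\Phi^{>h}=\int_{h^2R^2}^1\psi_s\dd s$. The following hold for $t\in I_j$.
\begin{enumerate}[label=\textup{(\alph*)}]
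\item On $B_{4R}(x)$, for $h^2R^2\le s\le1$ and $i\le2$,
\[
\mathfrak f_s+s^{i/2}|\nabla^i(\psi_s-\log u_j)|\le Ch^{-d}\eta R/\sqrt s\le C\gamma .
\]
\item $|\varphi_R*\rho(x)-k_j|\le C\eta$, and $\fint_{B_{R'}(x)}\rho\le C$ for all $R'\ge R$.
\item $|\nabla^2\Phi^{>h}|\le Ch^{-d-1}\eta$ on $B_{4R}(x)$, and $\bigl\|\sup_{B_{4R}(x)}|\nabla\Phi^{>h}|\bigr\|_{L^2(I_j\cap(0,\infty))}\le ChR$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $R'=\max\{R,\sqrt s\}$. For $y\in B_{4R}(x)$ we have $p_{3s}(y-\cdot)\le Ch^{-d}p_{4R'^2}(x-\cdot)$. Summing~\eqref{eq:good} over dyadic annuli gives $P_{3s}m_j(y)\le Ch^{-d}\eta R$, and~\eqref{eq:LP} bounds $\mathfrak f_s$. The bound is at most $Ch^{-d-1}\eta\le C\gamma$, which is small. Now differentiate $\psi_s-\log u_j=\log(1+f_s/(u_j\nu_s))$ and use~\eqref{eq:nu}.

(b) By~\eqref{eq:rep} and~\eqref{eq:good}, $|\varphi_R*f(x)|\le C\eta$. Also $|u_j\nu-k_j|\le C\varepsilon$ on $B_6(x_0)$. This gives the first claim. For $R\le R'\le1$, we have $\fint_{B_{R'}(x)}\rho\le C\rho_{R'^2}(x)\le C$ by (a) with $h=1$. For $R'>1$, use that $\rho_1=U\nu_1\le C$ everywhere.

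(c) The Hessian bound follows by integrating (a) in $s$. For $t>0$ we have
\[
\rho\nabla\Phi^{>h}=-J-\int_0^{h^2R^2}\rho\nabla\psi_s\dd s .
\]
For $s\le R^2$, Lemma~\ref{lem:flux}, (b) and~\eqref{eq:nu} give $\fint_{B_R(x)}\rho|\nabla\psi_s|\le Cs^{-1/2}$. Also $\fint_{B_R(x)}\rho\ge c$ by (b). Hence
\[
\inf_{B_R(x)}|\nabla\Phi^{>h}|\le C\fint_{B_R(x)}|J|+ChR .
\]
The oscillation of $\nabla\Phi^{>h}$ on $B_{4R}(x)$ is at most $Ch^{-d-1}\eta R\le ChR$. By Minkowski's inequality and~\eqref{eq:good}, $\fint_{B_R(x)}|J|$ has $L^2(I_j)$ norm at most $C\eta R$.
\end{proof}

\subsubsection{A local energy inequality}

The next estimate uses no pointwise upper or lower bound on $\rho$.

\begin{lemma}[Local damping]\label{lem:cacc}
Let $(x,R)$ be $j$-good and $\sigma=\theta^2R^2$. Let $\zeta$ be a smooth cutoff with $\one_{B_R(x)}\le\zeta\le\one_{B_{2R}(x)}$ and $|\nabla\zeta|\le2/R$. Put
\[
X(t)=R^{-d}\int\zeta^2(\rho-k_j)^2,\qquad Y(t)=R^{-d}\int_{B_{4R}(x)}(\rho-k_j)^2 .
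\]
Then, for almost every positive $t\in I_j$,
\begin{equation}\label{eq:cacc}
X'+\frac X2+\frac1{2R^d}\int\zeta^2\rho^2\bigl(G^\sigma[\rho]+G^\sigma[\nu]\bigr)
\le C\Bigl(\theta+\frac1R\sup_{B_{2R}(x)}|\nabla\Phi^{>\theta}|\Bigr)Y+C\mu^2
\end{equation}
and
\begin{equation}\label{eq:tail}
\sup_{s\le\sigma}\|\rho_s-k_j\|_{L^2(B_{2R}(x))}^2+\int_0^\sigma\|\nabla\rho_s\|_{L^2(B_{2R}(x))}^2\dd s\le CR^d(Y+\mu^2).
\end{equation}
\end{lemma}

\begin{proof}
Divide $\rho$ by $k_j$, lengths by $R$, and both $s$ and $\Phi$ by $R^2$, leaving time unchanged. We may thus compute with $k_j=R=1$, $x=0$ and $\sigma=\theta^2$.

For~\eqref{eq:tail}, split $\rho-1$ into its parts inside and outside $B_4$. The energy identity for the heat equation controls the inner part. By Lemma~\ref{lem:good}(b), the outer part contributes at most $Ce^{-c/\theta^2}\le C\mu$ to $\rho_s$ and $\nabla\rho_s$ on $B_2$.

Put $w=\zeta^2$. Since $\partial_t\rho^2=\diver(\rho^2\nabla\Phi)+\rho^2\Delta\Phi$, we have $X'=\mathcal I[\Phi]$, where
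\begin{align}
\mathcal I[\phi]&=\int w\rho^2\Delta\phi-\int(\rho^2-2\rho)\nabla\phi\cdot\nabla w\label{eq:I1}\\
&=\int w(\rho^2-1)\Delta\phi-\int(\rho-1)^2\nabla\phi\cdot\nabla w .\label{eq:I2}
\end{align}
Up to a constant, $\Phi=\Phi^{>\theta}+\Phi_\rho-\Phi_\nu$, where $\Phi_\rho=\int_0^\sigma\log\rho_s\dd s$ and $\Phi_\nu=\int_0^\sigma\log\nu_s\dd s$. We treat the three parts in turn, using the function
\[
H(\rho):=\rho^2\log\rho-\rho+1=\rho(\rho\log\rho-\rho+1)+(\rho-1)^2\ge(\rho-1)^2 .
\]

\textbf{Step 1: large scales.}
By~\eqref{eq:I2} and Lemma~\ref{lem:good}(c),
\[
\mathcal I[\Phi^{>\theta}]\le C\mu\int w|\rho^2-1|+CY\sup_{B_2}|\nabla\Phi^{>\theta}| .
\]

\textbf{Step 2: small scales of the model.}
Insert~\eqref{eq:cancel} in~\eqref{eq:I1}, and subtract the identity $\int w(\rho_\sigma-\rho)+\int_0^\sigma\!\int\nabla\rho_s\cdot\nabla w\dd x\dd s=0$. This gives
\[
\mathcal I[\Phi_\rho]=-\int wH(\rho)-\int w\rho^2G^\sigma[\rho]+\int w\bigl(\rho^2\log\rho_\sigma-\rho_\sigma+1\bigr)-\int_0^\sigma\!\!\int A_s\cdot\nabla w\dd x\dd s,
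\]
where
\[
A_s=(\rho^2-2\rho+\rho_s)\nabla\log\rho_s=\bigl[(\rho-1)+(\rho_s-1)\bigr]\rho\nabla\log\rho_s-(\rho-1)\nabla\rho_s .
\]
On $B_2$ we have $|\log\rho_\sigma|\le C\mu$ by Lemma~\ref{lem:good}(a) and~\eqref{eq:nu}. Since $\log\rho_\sigma\le\rho_\sigma-1$, the third integrand is at most $w(\rho^2-1)\log\rho_\sigma\le C\mu w|\rho^2-1|$.

For the last term, use $|\nabla w|\le4\zeta$, Young's inequality and~\eqref{eq:tail}. The first part of $A_s$ contributes at most $\frac12\int w\rho^2G^\sigma[\rho]+C\theta^2(Y+\mu^2)$. The second contributes at most $C\theta(Y+\mu^2)$. Therefore
\[
\mathcal I[\Phi_\rho]\le-\int wH(\rho)-\frac12\int w\rho^2G^\sigma[\rho]+C\mu\int w|\rho^2-1|+C\theta(Y+\mu^2).
\]

\textbf{Step 3: small scales of the target.}
By~\eqref{eq:I1}, \eqref{eq:cancel} and~\eqref{eq:nu},
\[
-\mathcal I[\Phi_\nu]\le\int w\rho^2G^\sigma[\nu]+C\varepsilon(1+Y).
\]
Apply $uv\le u\log_+u+e^v$ with $u=\rho^2$ and $v=G^\sigma[\nu]/\sqrt\varepsilon$. Since $\rho^2\log_+\rho\le2H(\rho)+1$, Lemma~\ref{lem:JN} gives
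\[
\int w\rho^2G^\sigma[\nu]\le C\sqrt\varepsilon\Bigl(1+\int wH(\rho)\Bigr).
\]

Finally, $|\rho^2-1|\le(\rho-1)^2+2|\rho-1|$, so the terms $C\mu\int w|\rho^2-1|$ total at most $\frac14\int wH(\rho)+C\mu^2$. Add the three steps and use $\sqrt\varepsilon\le\mu^2$ and $\int wH(\rho)\ge X$. This proves~\eqref{eq:cacc}.
\end{proof}

\subsubsection{Iteration over scales and past times}

Put $\delta=\sup_{j\ge0}4^{-j}r_j$. This function is $1$-Lipschitz and at most $1$. By~\eqref{eq:r},
\begin{equation}\label{eq:delta}
\|\delta\|_{L^2(\R^d)}\le\frac C\eta\sum_{j\ge0}4^{-j}E_j .
\end{equation}
Let $V(x,R,t)=\min_{k\in\R}\fint_{B_R(x)}(\rho(t)-k)^2$ be the local variance.

\begin{lemma}[Mean-square flatness]\label{lem:flat}
For a suitable $T=T(d)$, we have $V(x,1,t)\le C\mu^2$ for all $x$ and all $t\le t_*$. Moreover, if $x\in B_1(x_0)$ and $R=\delta(x)>0$, then
\begin{equation}\label{eq:flat}
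\sup_{I_0}\int_{B_R(x)}(\rho-k_0)^2+\int_{I_0\cap(0,\infty)}\int_{B_R(x)}\int_0^{\theta^2R^2}\bigl(\rho^2|\nabla\psi_s|^2+|\nabla f_s|^2\bigr)\dd s\dd y\dd t\le C\mu^2R^d,
\end{equation}
where $f=\rho-u_0\nu$.
\end{lemma}

\begin{proof}
Write $V_j(x,R)=\sup_{t\in I_j^+}V(x,R,t)$, and let $(x,R)$ be $j$-good. Compare $k_j$ and the mean of $\rho$ on $B_{4R}(x)$ with $\varphi_R*\rho(x)$, using Lemma~\ref{lem:good}(b). This gives, on $I_j$,
\begin{equation}\label{eq:YV}
c_dV(x,R,t)\le X(t)\le Y(t)\le C_dV(x,4R,t)+C\mu^2 .
\end{equation}
At times $t\le0$ we have $V\le C\varepsilon^2$ for all radii up to $4$. For positive $t\in I_j^+$, integrate~\eqref{eq:cacc} from $\max\{0,\min I_j\}$ to $t$. Either this interval has length at least $T$, or it starts at $0$, where $X\le C\mu^2$. By Lemma~\ref{lem:good}(c), the coefficient of $Y$ in~\eqref{eq:cacc} has time integral at most $C\theta$. Hence
\begin{equation}\label{eq:rec}
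V_j(x,R)\le\bigl(C_de^{-T/2}+C\theta\bigr)\max\{V_j(x,4R),V_{j+1}(x,4R)\}+C\mu^2 ,
\end{equation}
where $C_d$ does not depend on $T$.

Let $V^*=\sup_{x,\,t\le t_*}V(x,1,t)$, which is finite. A chain of overlapping unit balls gives $V(x,R,t)\le C_d'V^*$ for $1\le R\le4$, with $C_d'\ge1$. Choose $T$, and then $\theta$, so that the factor in~\eqref{eq:rec} is at most $1/(2C_d')$. The pair $(x_0,1)$ is $0$-good, and $(x_0,t_0)$ is arbitrary. So~\eqref{eq:rec} gives $V^*\le V^*/2+C\mu^2$, which is the first claim.

Now let $R=\delta(x)$ and $v_i=\max_{j\le i}V_j(x,4^iR)$. If $4^iR\le1$, then $(x,4^iR)$ is $j$-good for all $j\le i$, so $v_i\le v_{i+1}/2+C\mu^2$. At the first index with $4^iR>1$, we have $i\ge1$ and $v_i\le C_d'V^*$. Thus $v_1\le C\mu^2$, and~\eqref{eq:YV} gives $Y\le C\mu^2$ on $I_0$.

This bounds the first term of~\eqref{eq:flat}. Integrating~\eqref{eq:cacc} in time bounds the term with $\rho^2|\nabla\psi_s|^2$. The term with $\nabla f_s=\nabla\rho_s-u_0\nabla\nu_s$ is bounded by~\eqref{eq:tail} and Lemma~\ref{lem:JN}.
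\end{proof}

\subsubsection{Proof of the remainder estimate}

\begin{proof}[Proof of Proposition~\ref{prop:fine}]
Take $j=0$. By~\eqref{eq:LP} at $s=1$ and~\eqref{eq:f}, we have $|U-u_0|+|\nabla U|\le CE_0$ on $Q_1(x_0,t_0)$. Together with Lemma~\ref{lem:flat} and $\rho_1\le C$, this proves the last two claims.

By~\eqref{eq:f}, $\cR=J+\nabla\cB f-(U-u_0)b$ at positive times, and the last term is $O(\varepsilon E_0)$. It remains to estimate $J+\nabla\cB f$. If $m_0=0$, then $f$ and $J$ vanish on $I_0$. Otherwise $\delta\ge r_0>0$ everywhere.

Put $\chi_s=\varphi_{\sqrt s}*\one_{\{\gamma\delta\le\sqrt s\}}$, so that $|\nabla^i\chi_s|\le Cs^{-i/2}$. As $\delta$ is $1$-Lipschitz, $\chi_s=1$ where $\sqrt s\ge2\gamma\delta$, and $\chi_s=0$ where $\sqrt s\le\gamma\delta/2$. With $q_s=k_0(\psi_s-\log u_0)-f_s$, we have $-(J+\nabla\cB f)=\mathrm T_1+\mathrm T_2+\mathrm T_3-\mathrm T_4$, where
\begin{align*}
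\mathrm T_1&=\int_0^1(1-\chi_s)(\rho\nabla\psi_s-\nabla f_s)\dd s,&
\mathrm T_2&=(\rho-k_0)\int_0^1\chi_s\nabla\psi_s\dd s,\\
\mathrm T_3&=\nabla\int_0^1\chi_sq_s\dd s,&
\mathrm T_4&=\int_0^1q_s\nabla\chi_s\dd s .
\end{align*}
All $L^2$ norms of these terms are taken over the positive-time part of $Q_1(x_0,t_0)$.

\textbf{Step 1: the terms $\mathrm T_1$ and $\mathrm T_2$.}
By Vitali's lemma, $B_1(x_0)$ is covered by balls $B_{R_n/2}(x_n)$, with $x_n\in B_1(x_0)$ and $R_n=\delta(x_n)$, such that the balls $B_{R_n/10}(x_n)$ are disjoint. Hence $\sum_nR_n^{d+2}\le C\|\delta\|_{L^2(\R^d)}^2$.

On $B_{R_n/2}(x_n)$ we have $\chi_s=1$ for $\sqrt s\ge3\gamma R_n$, and $\chi_s=0$ for $\sqrt s\le\gamma R_n/4$. Since $3\gamma\le\theta$, the Cauchy-Schwarz inequality and Lemma~\ref{lem:good}(a) give, on this ball,
\[
|\mathrm T_1|^2\le C\gamma^2R_n^2\int_0^{\theta^2R_n^2}\bigl(\rho^2|\nabla\psi_s|^2+|\nabla f_s|^2\bigr)\dd s,
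\qquad
|\mathrm T_2|\le|\rho-k_0|\bigl(|\nabla\Phi^{>3\gamma}|+C\gamma R_n\bigr).
\]
By~\eqref{eq:flat} and Lemma~\ref{lem:good}(c), the ball contributes at most $C\gamma^2\mu^2R_n^{d+2}$ to the squared norm of each term. Summing, and using $\gamma\mu=\theta\eta$ and~\eqref{eq:delta}, we obtain
\[
\|\mathrm T_1\|_{L^2}+\|\mathrm T_2\|_{L^2}\le C\theta\eta\|\delta\|_{L^2(\R^d)}\le C\theta\sum_j4^{-j}E_j .
\]

\textbf{Step 2: the terms $\mathrm T_3$ and $\mathrm T_4$.}
Write
\[
q_s=e_sf_s,\qquad e_s=\frac{\nu(x_0)}{\nu_s}\,\frac{\log(1+z)}z-1,\qquad z=\frac{f_s}{u_0\nu_s}.
\]
Let $y\in B_2(x_0)$ and $\sqrt s\ge\gamma\delta(y)/2$. Lemma~\ref{lem:good}(a), for the pair $(y,\delta(y))$, and~\eqref{eq:nu} give $s^{i/2}|\nabla^ie_s(y)|\le C\gamma$ for $i\le2$. Hence $s^{i/2}|\nabla^iq_s(y)|\le C\gamma\mathfrak f_s(y)$.

The gradient $\nabla\chi_s$ vanishes unless $\sqrt s$ is comparable to $\gamma\delta$, so $\int_0^1|\nabla\chi_s|^2\dd s\le C$. The Cauchy-Schwarz inequality and~\eqref{eq:LP} now give $\|\mathrm T_4\|_{L^2}\le C\gamma E_0$.

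For $\mathrm T_3$, put $\phi_s=\zeta\chi_sq_s$, where $\zeta$ is a fixed smooth cutoff between $B_1(x_0)$ and $B_2(x_0)$. Then $|\phi_s|+s|\Delta\phi_s|\le C\gamma\mathfrak f_s\one_{B_2(x_0)}$. Since $\int_0^\infty|\xi|^2(1+s^2|\xi|^4)^{-1}\dd s\le2$, the Cauchy-Schwarz inequality in Fourier variables gives, at each time,
\[
\Bigl\|\nabla\int_0^1\phi_s\dd s\Bigr\|_{L^2(\R^d)}^2\le2\int_0^1\Bigl(\|\phi_s\|_{L^2(\R^d)}^2+s^2\|\Delta\phi_s\|_{L^2(\R^d)}^2\Bigr)\dd s\le C\gamma^2E_0^2 .
\]
Thus $\|\mathrm T_3\|_{L^2}\le C\gamma E_0$, which completes the proof.
\end{proof}

\subsection{Coarse scales: a perturbed parabolic equation}

We use the parabolic H\"older estimate of Moser~\cite{Mos}, in its form for doubling measures with a Poincar\'e inequality~\cite{SC,St}. Since $e^{-M}\le\nu_1\le e^M$, there is $\alpha=\alpha(d,M)\in(0,1/2)$ such that every weak solution of $\nu_1\partial_tz=\diver(\nu_1\nabla z)$ in $Q_R$ satisfies
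\begin{equation}\label{eq:moser}
\osc_{Q_r}z\le C(r/R)^{2\alpha}\Bigl(\fint_{Q_R}z^2\Bigr)^{1/2},\qquad r\le R/2 .
\end{equation}

\subsubsection{Two norms}

Put $[F]_R(x,t)=R(\fint_{Q_R(x,t)}|F|^2)^{1/2}$ and $\ell(t)=(\varepsilon^{-2}+t_+)^{1/2}$. Let $\lambda_0=\min\{\sqrt\theta,c_0L^{-2}\}$, where $c_0=c_0(d,M)>0$ is fixed in Proposition~\ref{prop:decay}. For spatially periodic $F$, define
\[
\mathcal N_\nI(F)=\sup_{x\in\R^d,\ t\le t_*,\ R\ge1}\Bigl(1+\frac{\ell(t)}R\Bigr)^\alpha[F]_R(x,t),
\qquad
\mathcal N_\nII(F)=\Bigl(\int_{-\infty}^{t_*}e^{2\lambda_0t}\|F(t)\|_2^2\dd t\Bigr)^{1/2}.
\]
The first norm closes the bootstrap, and the second gives the decay. Let $\mathcal N$ be either one. It has the following properties.
\begin{enumerate}[label=\textup{(N\arabic*)}]
\item It is monotone in $|F|$ and invariant under spatial translations. So spatial convolution with a measure has operator norm at most its total variation.
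\item For $\tau\ge0$, $\mathcal N(F(\cdot,\cdot-\tau))\le e^{\sqrt\theta\tau}\mathcal N(F)$. For $\mathcal N_\nI$, this follows from $\ell(t)\le(1+\varepsilon^2\tau)^{1/2}\ell(t-\tau)$.
\item Suppose that $\|F\|_{L^2(Q_1(x,t))}\le\sum_nw_n\|\tilde F\|_{L^2(Q_1(x+y_n,t-\tau_n))}$ for all $x$ and $t\le t_*$, with $w_n,\tau_n\ge0$. Then $\mathcal N(F)\le C\sum_nw_ne^{\sqrt\theta\tau_n}\mathcal N(\tilde F)$.
\end{enumerate}
To prove (N3) for $\mathcal N_\nI$, cover $Q_R$ by unit cylinders that have bounded overlap and lie in $Q_{2R}$. For $\mathcal N_\nII$, average the squared local norms over $x$ and sum over $t\in t_*-\mathbb N_0$ with weights $e^{2\lambda_0t}$. In both cases, conclude by Minkowski's inequality, (N1) and (N2).

We write
\[
\|F\|=\mathcal N(F\one_{t>0}),\qquad \iota=\mathcal N(Z\one_{-1<t\le0}),
\]
with a subscript when the choice of norm matters. All norms below are finite, because $Z$ is bounded on $[-1,t_*]$. The initial terms satisfy
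\begin{equation}\label{eq:iota}
\iota_\nI\le C\varepsilon^{1-\alpha},\qquad
\iota_\nII+\|U(0)-1\|_2\le C\min\{1,L\}\,\|\rho^\ini-\nu\|_2 .
\end{equation}
For the first bound, $[Z\one_{-1<t\le0}]_R\le C\varepsilon$, and this quantity vanishes unless $t\le R^2$. In that case $\ell(t)/R\le1+1/\varepsilon$. For the second, apply~\eqref{eq:f} to $f=\rho^\ini-\nu$, with $1$ in place of $u_j$. The symbols of $P_1$, $\nabla P_1$ and $\nabla\cB$ are at most $C\min\{1,|\xi|^{-1}\}$, and $f$ has only frequencies $|\xi|\ge2\pi/L$.

\subsubsection{The equation for the smoothed ratio}

\begin{lemma}[Coarse-grained equation]\label{lem:coarse}
On $(0,t_*)$ we have $\nu_1\partial_tU=\diver(\nu_1\nabla U+F)$, where, in both norms,
\[
\|F\|\le C\theta^{1/4}\|\nabla U\|+C_\theta\iota,\qquad \|Z\|\le C\|\nabla U\|+C_\theta\iota .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: control by $W$.}
The function $Z$ is constant in time for $t\le0$. In Proposition~\ref{prop:fine}, the window $I_{j_0}$ with $j_0=\lfloor t_0/T\rfloor$ contains $[-1,0]$, and every window that reaches below $-1$ has $j\ge j_0-1$. So replacing $Z$ by $Z\one_{t>-1}$ changes $\sum_j4^{-j}E_j$ by at most a constant factor. Since $e^{\sqrt\theta T}\le2$, property (N3) gives
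\[
\|\cR\|\le C\theta(\|Z\|+\iota).
\]

Let $\kappa$ be the Schwartz function with Fourier transform $|\xi|^2/(e^{|\xi|^2}-1)$. Then $\int\kappa=1$ and $\kappa*\cB=P_1$. Hence
\[
(\nu_1\nabla U)(x)=\nabla\rho_1(x)-U(x)\nabla\nu_1(x)=\kappa*W(x)+\int\kappa(y)\bigl(U(x-y)-U(x)\bigr)b(x-y)\dd y .
\]
By (N1), $\|U(\cdot-y)-U\|\le|y|\,\|\nabla U\|$, so the last term has norm at most $C\varepsilon\|\nabla U\|$. Thus $\|\nabla U\|\le C\|W\|$. Using $J=\cR-W$ and absorbing $C\theta\|Z\|$, we obtain
\begin{equation}\label{eq:byW}
\|Z\|\le C(\|W\|+\iota),\qquad \|\cR\|+\|\nu_1\nabla U-\kappa*W\|\le C\theta(\|W\|+\iota).
\end{equation}

\textbf{Step 2: an equation for $W$.}
We have $\nu_1\partial_tU=-\diver P_1J$ and $\partial_tW=-\nabla\cB\diver J-b\,\partial_tU$. Since $b$ is a gradient, $\partial_iW_l-\partial_lW_i=b_i\partial_lU-b_l\partial_iU$. Substituting $J=\cR-W$ therefore gives
\[
\partial_tW=\mathcal AW+\mathcal S,\qquad \mathcal A=P_1-I,\qquad
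\mathcal S=-\nabla\cB\diver\cR+\sum_l\partial_l\cB\bigl(b\,\partial_lU-b_l\nabla U\bigr)+\frac b{\nu_1}\diver P_1J .
\]
The operators $\nabla\cB$ and $\nabla P_1$ have integrable kernels. The operator $\nabla^2\cB$ is bounded on $L^2(\R^d)$, and its kernel has Gaussian decay outside the unit ball. By (N1) and (N3), all three are bounded for $\mathcal N$. Since $|b|\le C\varepsilon$, \eqref{eq:byW} gives $\|\mathcal S\|\le C\theta(\|W\|+\iota)$.

\textbf{Step 3: $W$ varies slowly.}
The operator $e^{\tau\mathcal A}$ is convolution with the probability measure $e^{-\tau}\sum_n\tau^np_n/n!$, where $p_0$ is the Dirac mass. Let $\mathsf k$ be $p_1$ or $\kappa$. The total variation of $p_n-\mathsf k*p_n$ is at most $C(1+n)^{-1/2}$. So the kernel of $(I-\mathsf k*)e^{K\mathcal A}$ has total variation at most $CK^{-1/2}$.

Take $K=\theta^{-1/2}$. For $t>0$, Duhamel's formula reads
\[
W(t)=e^{K\mathcal A}(W\one_{t>0})(t-K)+\one_{t\le K}\,e^{t\mathcal A}W(0)+\int_0^Ke^{\tau\mathcal A}(\mathcal S\one_{t>0})(t-\tau)\dd\tau .
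\]
For $t\le K$ we have $|e^{t\mathcal A}W(0)|\le e^Ke^{K\mathcal A}|W(0)|$. By (N1) and (N2), the middle term has norm at most $C_\theta\iota$, and
\[
\|W-\mathsf k*W\|\le C(K^{-1/2}+K\theta)\|W\|+C_\theta\iota\le C\theta^{1/4}\|W\|+C_\theta\iota .
\]
With $\mathsf k=\kappa$ and~\eqref{eq:byW}, this gives $\|W\|\le C\|\nabla U\|+C_\theta\iota$, and hence the bound on $Z$. Finally, the equation for $U$ holds with
\[
F=-P_1J-\nu_1\nabla U=(P_1W-W)+(W-\kappa*W)+(\kappa*W-\nu_1\nabla U)-P_1\cR,
\]
and each of these terms has been estimated.
\end{proof}

\subsubsection{Linear estimates}

\begin{lemma}[Large-scale regularity]\label{lem:linear}
Let $z$ be a periodic weak solution of $\nu_1\partial_tz=\diver(\nu_1\nabla z+F)$ on $(0,t_*)$, extended by $z(0)$ to negative times.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $z(0)=0$, then $\|\nabla z\|_\nI+\sup_{x,\,t\le t_*}\bigl|\fint_{Q_1(x,t)}z\bigr|\le C\|F\|_\nI$.
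\item If $F=0$, $|z(0)|\le1$ and $|\nabla z(0)|\le\varepsilon$, then $\|\nabla z\|_\nI\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $F=-\nu_1\nabla z(0)$ at negative times, so that the equation holds on $(-\infty,t_*)$. Put $A=\|F\|_\nI$ in case (a), and $A=1$ in case (b). Fix $(x,t)$ with $0<t\le t_*$, center all cylinders there, and write $\ell=\ell(t)$. In both cases,
\begin{equation}\label{eq:Fsmall}
[F]_R\le CA(R/\ell)^\alpha\qquad\text{for }1\le R\le\ell .
\end{equation}
In case (a) this is the definition of the norm. In case (b) it follows from $[F]_R^2\le C\varepsilon^2(R^2-t)_+\le CR^2/\ell^2$.

For $R\ge\ell$, test the equation against $e^{-|\cdot-x|/R}z$ on $(0,t)$. Since $t\le R^2$, Gronwall's lemma gives
\begin{equation}\label{eq:top}
\fint_{Q_R}z^2+[\nabla z\,\one_{t>0}]_R^2\le CA^2 .
\end{equation}
This settles the radii $R\ge\ell$. Together with~\eqref{eq:Fsmall} at negative times, it also gives $[\nabla z]_\ell\le CA$.

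Testing the equation against a spatial bump function and using the Poincar\'e inequality on balls gives
\begin{equation}\label{eq:poinc}
\fint_{Q_R}\Bigl|z-\fint_{Q_R}z\Bigr|^2\le C\bigl([\nabla z]_R^2+[F]_R^2\bigr).
\end{equation}
Let $\tilde z$ solve the homogeneous equation in $Q_R$, with $\tilde z=z$ on the parabolic boundary. The energy estimate gives $[\nabla(z-\tilde z)]_R\le C[F]_R$. Caccioppoli's inequality, \eqref{eq:moser} and~\eqref{eq:poinc} give $[\nabla\tilde z]_r\le C(r/R)^{2\alpha}[\nabla\tilde z]_R$ for $r\le R$. Hence
\[
[\nabla z]_{hR}\le Ch^{2\alpha}[\nabla z]_R+Ch^{-d/2}[F]_R,\qquad 0<h\le1 .
\]
Fix $h$ with $Ch^{2\alpha}\le h^\alpha/2$, and iterate from $R=\ell$ using~\eqref{eq:Fsmall}. This gives $[\nabla z]_R\le CA(R/\ell)^\alpha$ for $1\le R\le\ell$, and proves both gradient bounds.

By~\eqref{eq:poinc}, the means of $z$ on $Q_R$ and $Q_{R'}$ differ by at most $CA(R/\ell)^\alpha$ when $R/2\le R'\le R$ and $1\le R\le\ell$. Summing over dyadic radii and using~\eqref{eq:top} bounds the mean on $Q_1$.
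\end{proof}

\subsubsection{Closing the bootstrap}

\begin{proposition}[A priori exponential convergence]\label{prop:decay}
Hypothesis~\eqref{eq:H} holds for all $t_*>0$. For all $t\ge0$,
\[
\|\rho(t)\|_2\le C,\qquad \|\rho(t)-\nu\|_{\dot H^{-1}}\le C_\theta Le^{-\lambda_0t}\|\rho^\ini-\nu\|_2 .
\]
\end{proposition}

\begin{proof}
Assume~\eqref{eq:H} up to $t_*$. Write $U=U^0+z$, where $U^0$ solves the homogeneous equation with datum $U(0)$. Lemmas~\ref{lem:coarse} and~\ref{lem:linear}, with~\eqref{eq:iota}, give
\[
\|\nabla U\|_\nI\le C+C\|F\|_\nI\le C+C\theta^{1/4}\|\nabla U\|_\nI+C_\theta\varepsilon^{1-\alpha}.
\]
For $\theta$ small and then $\varepsilon$ small, we get $\|Z\|_\nI\le C$ and $\|F\|_\nI\le C\theta^{1/4}$. Since $\ell\ge1/\varepsilon$, it follows that
\[
\|Z\|_{L^2(Q_1(x,t))}\le C\varepsilon^\alpha\le\eta^2/2 .
\]
The maximum principle gives $e^{-2M}\le U^0\le e^{2M}$. On each unit cylinder, the mean of $z$ is $O(\theta^{1/4})$ by Lemma~\ref{lem:linear}, and the oscillation of $U$ is $O(\eta^2)$ by Proposition~\ref{prop:fine}. Hence $\frac34e^{-2M}\le U\le\frac32e^{2M}$. All inequalities in~\eqref{eq:H} are thus strictly improved. By continuity, \eqref{eq:H} holds for all times. The $L^2$ bound follows from Proposition~\ref{prop:fine}.

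Next, $\fint\nu_1(U-1)=0$, so the Poincar\'e inequality gives $\fint\nu_1(U-1)^2\le CL^2\|\nabla U\|_2^2$. Test the equation of Lemma~\ref{lem:coarse} against $e^{2\lambda_0t}(U-1)$. If $c_0$ is small, this gives
\[
\sup_{0\le t\le t_*}e^{\lambda_0t}\|U(t)-1\|_2+\|\nabla U\|_\nII\le C\|U(0)-1\|_2+C\|F\|_\nII .
\]
Insert the bounds of Lemma~\ref{lem:coarse}, absorb $C\theta^{1/4}\|\nabla U\|_\nII$, and use~\eqref{eq:iota}. Letting $t_*\to\infty$, we find that $U(t)\to1$ in $L^2$ and
\[
\int_t^\infty\|J(\tau)\|_2\dd\tau\le C_\theta\lambda_0^{-1/2}\min\{1,L\}\,e^{-\lambda_0t}\|\rho^\ini-\nu\|_2\le C_\theta Le^{-\lambda_0t}\|\rho^\ini-\nu\|_2 .
\]
Since $\partial_t\rho=-\diver J$, the difference $\rho(t)-\nu$ converges in $\dot H^{-1}$ at this rate. Its limit is zero, because $P_1(\rho(t)-\nu)=\nu_1(U-1)\to0$ and $P_1$ is injective.
\end{proof}

\subsection{Completion of the convergence theorem}\label{sec:finish}

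Recall that $\theta$ and $\varepsilon$ depend only on $d,M$. In the original time variable, a rate $c\lambda_0$ becomes $c\lambda_0/S\ge c'/(1+S)$. It is therefore enough to prove each estimate with a rate $c\lambda_0$, where $c=c(d,M)>0$. Constants $C_L$ may depend on $L$.

\paragraph{Step 1: Wasserstein distance.}
Peyre's inequality~\cite{Pey} states that $W_2(\rho,\nu)\le2\|\rho-\nu\|_{\dot H^{-1}(\nu)}$, where the norm is dual to $\phi\mapsto\|\nabla\phi\|_{L^2(\nu)}$. The right side is at most $2e^{M/2}\|\rho-\nu\|_{\dot H^{-1}}$. Undoing the rescaling multiplies distances by $\sqrt S=2\pi/L$. So Proposition~\ref{prop:decay} gives (i).

\paragraph{Step 2: relative entropy and density ratio.}
For $0<\sigma\le1$, put $h^\sigma=\log(\rho/\nu_\sigma)$ and $D_t=\partial_t-\nabla\Phi\cdot\nabla$. Then $D_th^\sigma=\Delta\Phi+\nabla\Phi\cdot\nabla\log\nu_\sigma$. On the scales $s\le\sigma$, use~\eqref{eq:cancel} and
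\[
\int_0^\sigma\nabla\psi_s\cdot\nabla\log\nu_\sigma\dd s\le G^\sigma[\rho]+G^\sigma[\nu]+\frac\sigma2|\nabla\log\nu_\sigma|^2 .
\]
The term $G^\sigma[\rho]$ cancels, and we obtain
\begin{equation}\label{eq:Dt}
D_th^\sigma\le-h^\sigma+\Xi_\sigma+\Upsilon_\sigma,
\end{equation}
where
\[
\Xi_\sigma=|a-\log\nu_\sigma|+2G^\sigma[\nu]+\frac\sigma2|\nabla\log\nu_\sigma|^2,\qquad
\Upsilon_\sigma=\psi_\sigma+\int_\sigma^1\bigl(\Delta\psi_s+\nabla\psi_s\cdot\nabla\log\nu_\sigma\bigr)\dd s .
\]

Fix $t$ and take $\sigma=e^{-\lambda_0t/(4d+16)}$. For $s\ge\sigma$, the operator $P_s$ maps $\dot H^{-1}$ to $C^2$ with norm at most $C_L\sigma^{-d-3}$. So on the time interval $[t/2,t]$, Proposition~\ref{prop:decay} gives $\|\rho_s-\nu_s\|_{C^2}\le C_L\sigma^{d+5}$. If $t\ge C_L$, then~\eqref{eq:nu} implies $|\Upsilon_\sigma|\le C_L\sigma$ on that interval.

By~\eqref{eq:cancel}, $\fint G^\sigma[\nu]=\fint(\log\nu_\sigma-a)$. Since $\omega_a$ is subadditive,
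\[
\|\Xi_\sigma\|_1\le C\|\nu_\sigma-\nu\|_1+C\sqrt\sigma\|\nabla\nu_\sigma\|_1\le C\omega_a(\sqrt\sigma).
\]
Lemma~\ref{lem:JN} gives $\|\Xi_\sigma\|_4\le C$, so $\|\Xi_\sigma\|_2\le C\omega_a(\sqrt\sigma)^{1/3}$ by interpolation.

Integrate~\eqref{eq:Dt} against $\rho$, using $\frac{\mathrm d}{\mathrm dt}\fint\rho h^\sigma=\fint\rho D_th^\sigma$. The bound $\|\rho\|_2\le C$ gives $\fint\rho h^\sigma\le C$ at time $t/2$. Gronwall's lemma on $[t/2,t]$ then yields
\[
\KL(\rho(t)\mid\nu)\le\fint\rho h^\sigma+\fint\rho\,\Xi_\sigma\le Ce^{-t/2}+C\omega_a(\sqrt\sigma)^{1/3}+C_L\sigma .
\]
For $t\le C_L$, the entropy is bounded because $\|\rho\|_2\le C$. This proves (ii), since by subadditivity the rescaling changes $\omega_a$ only by a factor $C_L$.

Suppose now that $a\in C^{0,\beta}$. Then $|\nu_s-\nu|+\sqrt s|\nabla\nu_s|\le C's^{\beta/2}$, so $\Xi_\sigma\le C'\sigma^{\beta/2}$. Integrate~\eqref{eq:Dt} along characteristics, first with $\sigma=1$. As $\Upsilon_1=\log U$ is bounded, this gives $\log\rho\le C'$ at all times. Integrating again on $[t/2,t]$, with the previous choice of $\sigma$, gives $\log(\rho(t)/\nu)\le C'(e^{-t/2}+\sigma^{\beta/2})$. This proves (iii).

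\paragraph{Step 3: the score.}
Under the hypotheses of (iv), $\Lip(a),\Lip(a^\ini)\le\varepsilon$ after rescaling. Let $g=\log\rho$ and $\Lambda_k=\max_{1\le i\le k}\|\nabla^ig\|_\infty$. While $\Lambda_1\le1$, we have $|g(x)-g(y)|\le|x-y|$ and $|\nabla^k\rho|\le C\Lambda_k\rho$ for $1\le k\le3$. Placing at most one derivative on the heat kernel gives $|\nabla^k\rho_s|+\sqrt s|\nabla^{k+1}\rho_s|\le C\Lambda_k\rho_s$. The chain and product rules then give
\[
|\nabla^kg^{(s)}|+\sqrt s\,|\nabla^{k+1}g^{(s)}|\le C\Lambda_k,\qquad
|\nabla^kG^1[\rho]|\le C\Lambda_1\Lambda_k,\qquad 1\le k\le3 .
\]
The same bounds apply to the target. They show that the iteration in Appendix~\ref{app:gwp} preserves a $C^{2,1}$ bound for a short time. So $g$ remains in $C^{2,1}$ as long as $\Lambda_1\le1/2$ and $\Lambda_3$ is bounded.

The function $g^{(1)}=\log U+\log\nu_1$ has gradient at most $C\eta^2$ by Proposition~\ref{prop:fine}. Its derivatives of order two and three are bounded, because $\rho_1\ge c$ and $|\nabla^k\rho_1|\le C\rho_2\le C$. Differentiating~\eqref{eq:g} once gives $\Lambda_1'\le-\Lambda_1+C\Lambda_1^2+C\eta^2$, so $\Lambda_1\le C\eta^2$ at all times. Differentiating two and three times gives, in integrated form,
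\[
\frac{\mathrm d}{\mathrm dt}\|\nabla^kg\|_\infty\le-(1-C\eta^2)\|\nabla^kg\|_\infty+C''(1+\Lambda_{k-1}^2),\qquad k=2,3 .
\]
Thus $\rho(t)$ is bounded in $C^{2,1}$, uniformly in time. With $\sigma$ as in Step~2,
\[
\|\rho(t)-\nu\|_{C^2}\le\|(I-P_\sigma)(\rho(t)-\nu)\|_{C^2}+\|P_\sigma(\rho(t)-\nu)\|_{C^2}\le C''\sqrt\sigma .
\]
Since $\rho\ge c\rho_1\ge c$, the same bound holds for $\|\log(\rho(t)/\nu)\|_{C^2}$. This proves (iv).

\paragraph{Step 4: passage to measurable data.}
Take the constants corresponding to $M+1$. Mollify $a$ and $a^\ini$, and subtract normalizing constants, which tend to zero. The resulting smooth potentials satisfy~\eqref{eq:class} with $M+1$ in place of $M$. Mollification increases neither $\omega_a$ nor a H\"older seminorm, and the associated densities converge to $\nu$ and $\rho^\ini$ in $L^2$.

Let $\rho^n$ be the corresponding solutions. They are bounded in $L^\infty_tL^2_x$. By Lemma~\ref{lem:flux} and~\eqref{eq:nu}, their fluxes are bounded in $L^\infty_tL^1_x$, so the curves are equi-Lipschitz in $W_1$. A subsequence therefore converges narrowly, locally uniformly in time, to a curve of densities $\rho(t)$.

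The periodic heat kernel is smooth and positive. So for each $t$ and $\sigma>0$, the fields $\nabla\psi_s^n$ converge to $\nabla\psi_s$ uniformly in $x$ and in $s\in[\sigma,1]$. By Lemma~\ref{lem:flux} and~\eqref{eq:nu}, the scales $s<\sigma$ contribute at most $C\sqrt\sigma$ to the $L^1$ norm of the flux, both for $\rho^n$ and for $\rho$. Letting $n\to\infty$ and then $\sigma\to0$ shows that $\rho$ is a weak solution.

Finally, $W_2$ is continuous and $\KL$ is jointly lower semicontinuous under narrow convergence. Inequalities between measures are also preserved. Hence (i), (ii) and (iii) pass to the limit, and Theorem~\ref{thm:main} is proved. \qed

\end{document}
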